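# Optimal Differentially Private Synthesis of Spatial Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a Poisson point synthesizer (PPS) can reproduce a spatial point pattern under differential privacy (DP) with the $\alpha$-neighborhood. The privacy condition of Kim and Lim (2025) for the Gaussian kernel synthesizer requires a bandwidth of order at least $\sqrt{n\alpha/\epsilon}$, which grows with the number $n$ of points. We first replace it by a condition that is free of $n$ and sharp on convex domains. We then construct a floored kernel synthesizer whose intensity has the smallest worst-case Wasserstein error among all private PPSs, up to a constant factor. The result is uniform in $n$, $\alpha$, $\epsilon\le1$, small $\delta$ and the output size, and it holds on every compact doubling geodesic domain, including linear networks. On a square under ordinary DP, the optimal error is of order $\sqrt{\log(\epsilon/\delta)/(\epsilon^2n)}$. We also find the optimal error of Cox point synthesizers (CPS) on a square and attain it under pure DP.

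## 1. Introduction

Records of where events occur are useful in epidemiology and crime research, but they can identify the people involved. Differential privacy (Dwork et al., 2006) limits what a release reveals about any one record. For locations it is often enough to hide displacements up to a distance $\alpha$ (Fang and Chang, 2014; He et al., 2014). Ordinary DP is recovered when $\alpha$ is the diameter of the domain.

Most private synthetic data are produced by injecting noise. Perturbing each location separately gives error of order $\alpha/\epsilon$ (Andrés et al., 2013). Perturbing counts at several scales gives Wasserstein error $(\epsilon n)^{-1/2}$ on a square (He et al., 2023, following Boedihardjo et al., 2024).

Another approach relies only on the randomness of sampling from a fitted model. Wasserman and Zhou (2010) sample from a smoothed histogram, and Jackson et al. (2024) draw Poisson counts for contingency tables. Vithana et al. (2026) optimize total variation error over mixtures of a histogram with a fixed distribution. Private sampling from a distribution has also been studied in total variation (Raskhodnikova et al., 2021; Cheu and Nayak, 2025) and in Wasserstein distance (Takakura et al., 2026).

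Kim and Lim (2025) brought this approach to point patterns through Poisson and Cox point synthesizers. Their theorem on the kernel synthesizer permits the bandwidth $n^{-1/5}$ only when $\alpha=O(n^{-7/5})$, and it permits a vanishing bandwidth only when $\alpha=o(1/n)$. To our knowledge, the best accuracy of a private PPS has not been determined.

Our main contribution, Theorem 3.5, determines it up to a constant factor. In particular, a PPS on a square can have error $O(\sqrt{\log n/n})$ for fixed $\epsilon$ and $\delta=1/n$, with no restriction on $\alpha$. The construction rests on a deterministic map that stabilizes the logarithm of an intensity while moving little mass. We also sharpen the kernel theorem itself (Theorem 3.3) and quantify what a random intensity gains over a deterministic one (Theorem 3.7).

## 2. Preliminaries

This section fixes notation and states the results we quote.

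### 2.1. Differential privacy

**Definition 2.1.** Laws $P$ and $Q$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for every event $E$.

Closeness is preserved by randomized post-processing. If $p_{i+1}\le e^\epsilon p_i+\delta$ for $0\le i<T$, then

$$p_T\le e^{T\epsilon}(p_0+\delta/\epsilon).\tag{1}$$

The least $\delta$ for which $\mathcal N(0,1)$ and $\mathcal N(v,1)$ are $(\epsilon,\delta)$-close is
$$\delta_G(\epsilon,v)=\Phi(-\epsilon/v+v/2)-e^\epsilon\Phi(-\epsilon/v-v/2).$$

**Theorem 2.2** (Gopi et al., 2022, Theorem 2.1). *Let $f,\tilde f$ be $\mu$-strongly convex on a convex subset of a Euclidean space, with $f-\tilde f$ $G$-Lipschitz. The laws with densities proportional to $e^{-f}$ and $e^{-\tilde f}$ on that set are $(\epsilon,\delta_G(\epsilon,G/\sqrt\mu))$-close for every $\epsilon>0$.*

**Theorem 2.3** (He et al., 2023, Theorem 1.1). *For $n$ points in $[0,1]^q$, $q\ge2$, there is an $(\epsilon,0)$-DP synthetic dataset whose empirical distribution is within expected 1-Wasserstein distance $C_q(\epsilon n)^{-1/q}$ of the original one.*

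### 2.2. Spatial point process

The domain is a compact metric space $(S,d)$ of diameter $B>0$. Outside Section 3.2.1 we make two assumptions.

- $S$ is *geodesic*: any $x,y$ are joined by a path of length $d(x,y)$.
- $S$ is *$\kappa$-doubling*: each ball is covered by $\kappa$ balls of half its radius.

Convex regions qualify, as do polygons and linear networks with the shortest-path distance. Let $N(h)$ be the largest number of points of $S$ with pairwise distances at least $h$.

We write $\mathrm{Poisson}(S,\Lambda)$ for the Poisson process with intensity measure $\Lambda$. Independent superposition, thinning and displacement preserve the Poisson property (Møller and Waagepetersen, 2003). A Poisson variable with integer mean $k$ is at least $k$ with probability at least $1/2$ (Choi, 1994).

For measures of equal mass, $W$ denotes the least cost of transporting one to the other at cost $d$ per unit mass. By Kantorovich duality, it is a norm $\|\cdot\|_W$ of their difference.

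## 3. Methodology

We define privacy and error for point synthesizers, and then treat the Poisson and Cox classes in turn. Proofs are in Appendices A–E.

### 3.1. Differential privacy for spatial point pattern

A dataset is $D=(x_1,\dots,x_n)\in S^n$, with ties allowed, and $\nu_D$ is its counting measure.

**Definition 3.1** (Fang and Chang, 2014; Kim and Lim, 2025). Two datasets are *$\alpha$-neighbors* if one is obtained from the other by moving a single point a distance at most $\alpha$. A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-DP under the $\alpha$-neighborhood* if its output laws on any two $\alpha$-neighbors are $(\epsilon,\delta)$-close.

From here on, DP refers to this notion.

**Definition 3.2.** A *CPS of relative size $\gamma>0$* forms a random measure $\Lambda_D$ of total mass $n$ and releases a draw from $\mathrm{Poisson}(S,\gamma\Lambda_D)$. It is a *PPS* if $\Lambda_D$ is a deterministic function of $D$. Its error is
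$$\mathrm{err}(\mathcal M)=\sup_{D\in S^n}\frac1n\,\mathrm E\,W(\Lambda_D,\nu_D).$$
The infima of the error over all $(\epsilon,\delta)$-DP PPSs and CPSs of relative size $\gamma$ are denoted by $R_P$ and $R_C$.

These are the classes of Kim and Lim with the expected output size fixed at $\gamma n$. Their kernel synthesizer has $\gamma=1$, and thinning corresponds to $\gamma<1$. Only the points are published, not $\Lambda_D$.

### 3.2. Poisson point synthesizers

#### 3.2.1. Kernel intensity estimation

Let $S\subset\mathbb R^2$ be compact with positive area and the Euclidean distance. Let $\phi_h$ be the $\mathcal N(0,h^2I)$ density and $c_h(x)=\int_S\phi_h(y-x)\,dy$. The kernel synthesizer $\mathcal M_{\rm Kern}$ has intensity $\sum_i\phi_h(\cdot-x_i)/c_h(x_i)$ on $S$. Kim and Lim (2025, Theorem 3.6) prove that it is $(\epsilon,\delta)$-DP if, for some integer $k\ge1$,

$$P(Y\le k)\ge1-\delta,\qquad \frac{2\alpha B+\alpha^2}{2h^2}+\max_{d(x,y)\le\alpha}\left|\log\frac{c_h(x)}{c_h(y)}\right|\le\frac\epsilon k,\tag{2}$$

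where $Y\sim\mathrm{Poisson}(n)$. For $\delta<1/2$ this forces $k\ge n$, and hence $h^2\ge n\alpha B/\epsilon$.

However, each record generates only one synthetic point on average, which gives the following improvement. Throughout, $L=\log(\epsilon/\delta)$.

**Theorem 3.3.** *Let $n\ge1$ and $\epsilon>0$.*

*(a) Condition (2) remains sufficient with $Y\sim\mathrm{Poisson}(1)$.*

*(b) If $S$ is convex, $\mathcal M_{\rm Kern}$ is $(\epsilon,\delta_K)$-DP, where*
$$\delta_K=\sum_{k\ge1}\frac{e^{-1}}{k!}\,\delta_G\!\left(\epsilon,\frac{\sqrt k\,\alpha}{h}\right).$$
*For $\epsilon\le1$ and $0<\delta\le\epsilon/10$, we have $\delta_K\le\delta$ whenever*
$$h\ge\frac{2\alpha L}{\epsilon\sqrt{\log(1+L)}}.\tag{3}$$

*(c) If $S$ is convex, the least $\delta$ for which $\mathcal M_{\rm Kern}$ is $(\epsilon,\delta)$-DP tends to $\delta_K$ as $h\to0$ with $\alpha/h$ and $n$ fixed.*

By (c), no better guarantee can be stated in terms of $\alpha/h$ alone. To reach errors far below $\alpha$, we modify the intensity.

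#### 3.2.2. Floored kernel intensity

From now on assume
$$0<\epsilon\le1,\qquad 0<\delta\le\epsilon\min(1,\gamma)/10.\tag{4}$$

Adding a pseudocount to every cell stabilizes an intensity, but it can move mass across the whole domain. The following map takes the required mass from nearby. Write $|u|$ for the sum of a nonnegative vector $u$.

**Definition 3.4** (Floor map). Let $m>0$ and $u\in[0,\infty)^K$, where $K$ is a power of two.

1. If $K=1$ or $|u|\le2m$, then $F_m(u)$ is the constant vector of mass $|u|$.
2. Otherwise, split $u$ into its left and right halves. If one half has mass below $m$, replace it by the constant vector of mass $m$, and rescale the other half so that the total remains $|u|$. In either case, apply $F_m$ to both halves and concatenate the results.

We let $F_0$ be the identity.

Fix $h>0$ and a set $V$ of $N(h)$ points with pairwise distances at least $h$. Join two of them when their distance is at most $3h$. The resulting graph $G_h$ is connected (Lemma A.5). Traversing a spanning tree and then repeating the last vertex gives a walk through all of $V$ with $K\le4N(h)$ positions, where $K$ is a power of two. Put
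$$\pi_h(x,v)=\frac{e^{-d(x,v)/h}}{\sum_{w\in V}e^{-d(x,w)/h}},\qquad u_D(v)=\sum_{i=1}^n\pi_h(x_i,v).$$

The *floored kernel synthesizer* $\mathcal M_{h,m}$ obtains $\Lambda_D$ in three steps.

1. Place $u_D(v)$ at the first visit of the walk to $v$, and zero at the other positions.
2. Apply $F_m$.
3. Return the mass at each position to the vertex visited there.

On a region or network, each atom can be spread over a ball of radius $h$ to obtain an intensity function. This is post-processing and adds at most $h$ to the error.

The reduction to a line by a tour of a net comes from Boedihardjo et al. (2024). Top-down dyadic adjustment is used for noisy counts by He et al. (2023), and Vithana et al. (2026) raise the floor of a public distribution at a single scale. The new ingredient is Lemma A.4, which bounds both the sensitivity and the transport cost of $F_m$ with no dependence on the number of dyadic levels.

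To state the rate, define
$$\tau_h=\min\left(1,\frac\alpha h\right),\qquad m_h=\max\left(1,\frac n{N(h)}\right),$$
$$\omega(M)=\frac\epsilon L\log\left(1+\sqrt{L/M}\right),\qquad \Delta_P(m)=m\,\omega(\gamma m).$$
Up to constants, $\tau_h$ is the mass that one move shifts at resolution $h$, and $m_h$ is the number of points per occupied cell when the data are evenly spread. The quantity $\omega(M)$ is the relative change that a Poisson mean $M$ can conceal. Set
$$r_P=\min\Big\{B,\ \inf\{h>0:\tau_h\le\Delta_P(m_h)\}\Big\}.\tag{5}$$

**Theorem 3.5** (Main theorem). *Let $n\ge1$ and $\alpha,\gamma>0$, and assume (4). There are constants $A,C$ depending only on $\kappa$, and an absolute constant $c>0$, such that the following hold.*

*(a) For $m=0$ or $m\ge1$, the synthesizer $\mathcal M_{h,m}$ is $(\epsilon,\delta)$-DP if $8\tau_h\le\Delta_P(\max(1,m))$. Moreover,*
$$\mathrm{err}(\mathcal M_{h,m})\le Ah+48\,hmN(h)/n.$$

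*(b) The optimal error over all Poisson point synthesizers satisfies*
$$c\,r_P\le R_P\le C\,r_P.$$
*When $r_P<B$, the upper bound is attained by some $\mathcal M_{h,m}$.*

The lower bound allows the intensity to depend on the data in any way. Since $r_P\to B$ as $\delta\to0$, it also shows that a PPS with pure DP has error at least $cB$ for every $n$.

### 3.3. Cox point synthesizers

A random intensity provides a second source of privacy.

#### 3.3.1. Log-Gaussian Cox process

**Remark 3.6.** Theorem 2.2 applies directly to the log-Gaussian synthesizer of Kim and Lim when its hyperparameters are fixed in advance. Write the latent field $Y$ as a linear function of a standard normal vector $z$. The negative log-posterior of $z$ is 1-strongly convex. Moving $x$ to $x'$ changes it, up to a constant, by $Y(x)-Y(x')$, whose Lipschitz constant in $z$ is its prior standard deviation. An exact posterior draw is therefore $(\epsilon,\delta_G(\epsilon,v))$-DP, where $v^2=\sup_{d(x,x')\le\alpha}\mathrm{Var}(Y(x)-Y(x'))$. No model for the data is needed.

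#### 3.3.2. Laplace mechanism

To exploit a small $\alpha$, we perturb flows between cells, as Haney et al. (2015) do on policy graphs. Orient the edges of $G_h$. For a vector $\xi$ indexed by edges, let $\partial\xi(v)$ be the net flow into $v$.

For $h\ge\alpha$, the *flow synthesizer* draws independent Laplace variables $\xi_e$ of scale $\beta=(2A+5)\alpha/(h\epsilon)$. It takes $\Lambda_D$ to be the nonnegative vector of mass $n$ nearest to $u_D+\partial\xi$ in $\|\cdot\|_W$, with ties broken lexicographically.

Define $r_C$ by (5), with $\Delta_C(m)=\epsilon m/2$ in place of $\Delta_P$.

**Theorem 3.7.** *Under (4), with constants as in Theorem 3.5,*
$$c\,r_C\le R_C\le C\max(r_C,\alpha).$$
*On $[0,1]^q$ with $q\ge2$, we have $R_C\le C_qr_C$ for every $\alpha$. Both upper bounds are attained by $(\epsilon,0)$-DP synthesizers.*

### 3.4. Evaluation

The rates are explicit on domains of dimension $q$. Below, $\asymp$ hides constants depending only on $S$.

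**Corollary 3.8.** *Suppose $N(h)\asymp h^{-q}$ for $h\le B$. Let $\gamma=1$ and $a=\alpha/\epsilon$. Then*
$$R_P\asymp\min\left\{1,\ \Big(\frac{L}{\epsilon^2n}\Big)^{1/q},\ \frac{aL}{\log L},\ h_*\right\},$$
*where*
$$h_*=\begin{cases}\left(a^2L/n\right)^{1/(q+2)},& na^q\ge L,\\[4pt] \left(\dfrac{aL}{n\log(eL/(na^q))}\right)^{1/(q+1)},& na^q<L.\end{cases}$$
*Also, $r_C\asymp\min\{1,\ (\epsilon n)^{-1/q},\ a,\ (a/n)^{1/(q+1)}\}$.*

One may prefer to evaluate the released points rather than the intensity. Any private pattern, rescaled to mass $n$ (or replaced by a fixed measure if empty), can serve as the intensity of a private CPS. Thus $c\,r_C$ is a lower bound on the error of the released pattern for every private point synthesizer.

For a PPS conditioned on a nonempty output, Jensen's inequality shows that the released pattern has error at least $\mathrm{err}(\mathcal M)$. Conversely, the empirical measure of $k$ independent draws from any law on the unit square has expected error $O(\sqrt{\log(2k)/k})$ (Bobkov and Ledoux, 2021). For $\gamma=1$, the two errors therefore differ by $O(\sqrt{\log(2n)/n})$. This is $O(R_P)$ when $na^2\ge L\ge\log n$. In that range, Corollary 3.8 also gives the optimal error of the pattern released by a PPS on the square.

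## 4. Examples

We specialize the results to the two kinds of domain used by Kim and Lim, taking $\gamma=1$. The comparisons are analytic.

### 4.1. The unit square

For $\alpha\ge\epsilon\sqrt{L/n}$, Corollary 3.8 reads
$$R_P\asymp\min\left\{1,\ \Big(\frac{\alpha^2L}{\epsilon^2n}\Big)^{1/4},\ \Big(\frac{L}{\epsilon^2n}\Big)^{1/2}\right\}.$$

The Gaussian kernel synthesizer has error of order $\min(1,h)$. Table 1 evaluates it at the smallest bandwidth allowed by each condition.

**Table 1.** Order of the error for fixed $\epsilon$ and $\delta=1/n$.

| $\alpha$ | Kernel under (2) | Kernel under (3) | Optimal PPS |
|---|---|---|---|
| $n^{-7/5}$ | $n^{-1/5}$ | $n^{-7/5}\log n/\sqrt{\log\log n}$ | $n^{-7/5}\log n/\log\log n$ |
| $n^{-1/2}$ | $1$ | $n^{-1/2}\log n/\sqrt{\log\log n}$ | $n^{-1/2}(\log n/\log\log n)^{1/3}$ |
| $B$ | $1$ | $1$ | $n^{-1/2}\sqrt{\log n}$ |

For Cox synthesizers,
$$R_C\asymp\min\{1,\ (\epsilon n)^{-1/2},\ \alpha/\epsilon,\ (\alpha/(\epsilon n))^{1/3}\}.$$
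The last term improves on both earlier noise-based rates when $\epsilon/\sqrt n\ll\alpha\ll1/\sqrt{\epsilon n}$. Under ordinary DP with $n\ge L/\epsilon^2$, requiring a deterministic intensity costs a factor of order $\sqrt{L/\epsilon}$.

### 4.2. Extension to linear networks

A connected linear network has $q=1$. For $\alpha\ge\epsilon L/n$,
$$R_P\asymp\min\left\{1,\ \Big(\frac{\alpha^2L}{\epsilon^2n}\Big)^{1/3},\ \frac L{\epsilon^2n}\right\}.$$
For $\alpha\le\min(1,1/(\epsilon n))$, Theorem 3.7 gives $R_C\asymp\min\{1,\ \alpha/\epsilon,\ \sqrt{\alpha/(\epsilon n)}\}$.

## 5. Conclusion

We removed the sample size from the privacy condition of the kernel synthesizer and determined the optimal error of Poisson point synthesizers on regions and linear networks. Poisson sampling alone supports consistent synthesis under ordinary approximate DP, once the intensity is floored locally.

Some questions remain. The minimax results assume (4), and their constants have not been tuned for practice. For Cox synthesizers on domains other than cubes of dimension at least two, our bounds are shown to match only when $\alpha=O(r_C)$. Second-order summaries such as the K-function call for a separate analysis.

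## A. Lemmas

Assume (4), so that $e^L\ge10$ and $\gamma\ge10e^{-L}$. Put $s=2L/\epsilon\ge1$.

If $M\ge10e^{-L}$, then $1+\sqrt{L/M}\le e^L/10+e^L/\sqrt{10}<e^L$, so $\omega(M)<\epsilon$. Together with the concavity of $\log(1+z)$, this gives, for both $\Delta=\Delta_P$ and $\Delta=\Delta_C$,
$$\Delta(1)<1,\qquad\Delta(km)\ge\sqrt k\,\Delta(m)\quad(k\ge1,\ m>0).\tag{6}$$

Call $h$ *admissible* if $\tau_h\le\Delta(m_h)$. Sufficiently small $h$ are not admissible, and sufficiently large $h$ are. Increasing $h$ preserves admissibility.

The first lemma is the usual moment method (Mironov, 2017).

**Lemma A.1.** *Let $Z=\log(dP/dQ)$. If $\mathrm E_Pe^{sZ}\le e^L$, then $P(E)\le e^\epsilon Q(E)+\delta$ for all $E$.*

*Proof.* We have
$$P(E)-e^\epsilon Q(E)\le\mathrm E_P(1-e^{\epsilon-Z})_+\le\mathrm E_P(Z-\epsilon)_+\le\frac{e^{-s\epsilon}\,\mathrm E_Pe^{sZ}}s\le\frac{\epsilon e^{-L}}{2L}\le\delta.\qquad\square$$

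**Lemma A.2.** *Let $M\ge10e^{-L}$ and $0<t\le\omega(M)/4$. Let $\lambda,\lambda'$ be positive vectors of equal mass such that*
$$\max_i|\log(\lambda_i/\lambda_i')|\le t,\qquad\|\lambda-\lambda'\|_1\le tM.$$
*Then the vectors of independent Poisson counts with means $\lambda$ and $\lambda'$ are $(\epsilon,\delta)$-close.*

*Proof.* Put $\ell_i=\log(\lambda_i/\lambda_i')$ and $\psi(x)=e^x-1-x$. Since the masses agree, $Z=\sum_iX_i\ell_i$ for the counts $X_i$, and $\sum_i\lambda_i(e^{-\ell_i}-1)=0$. Hence
$$\log\mathrm Ee^{sZ}=\sum_i\lambda_i[\psi(s\ell_i)+s\psi(-\ell_i)]\le2\sum_i\lambda_i\psi(s|\ell_i|)\le\frac{2\psi(st)}t\sum_i\lambda_i|\ell_i|.$$
Here we used $\psi(x)\le\psi(|x|)$, convexity and $\psi(0)=0$.

Now $\lambda_i|\ell_i|\le e^t|\lambda_i-\lambda_i'|$ and $t\le1/4$. So the right side is at most $4M\psi(st)\le M\psi(2st)$. With $z=\sqrt{L/M}$ we have $2st\le\log(1+z)$, and therefore
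$$M\psi(2st)\le M(z-\log(1+z))\le L/2.$$
Apply Lemma A.1, and then exchange $\lambda$ and $\lambda'$. $\square$

The next lemma is a converse.

**Lemma A.3.** *There is an absolute constant $C_0$ with the following property. If $M\ge10e^{-L}$, $0\le b\le M$, and $\mathrm{Poisson}(b)$ and $\mathrm{Poisson}(b')$ are $(\epsilon,\delta)$-close, then $b'-b\le C_0M\omega(M)$.*

*Proof.* Assume $g_0=b'-b>0$, and let $P_\mu$ be the law of $X\sim\mathrm{Poisson}(\mu)$. Thinning with retention probability $g/g_0$ and adding an independent Poisson count of mean $\mu-bg/g_0$ shows that
$$P_\mu\text{ and }P_{\mu+g}\text{ are }(\epsilon,\delta)\text{-close for all }\mu\ge M,\ 0<g\le g_0.\tag{7}$$
Put $z=\sqrt{L/M}$ and $y=L/\log(1+z)$, so that $\omega(M)=\epsilon/y$. From $\log(1+z)\ge z/(1+z)$ we obtain
$$y\le L+\sqrt{LM},\qquad1+y/M\le(1+z)^2.\tag{8}$$

*Case 1: $y\ge72\max(1,\sqrt M)$.* Then $L\ge36$ by (8). Let $t=54\epsilon/y\le3/4$, and suppose that $g_0\ge Mt$. Set $k=\lfloor M+y/8\rfloor$, $x=k-M\in[y/9,y/8]$ and $E=\{X\ge k\}$. By (8),
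$$\mathrm{KL}(P_k\|P_M)=k\log(k/M)-x\le x\log(1+x/M)\le L/4.$$
Data processing gives $\mathrm{KL}(P_k\|P_M)\ge P_k(E)\log(1/P_M(E))-\log2$. Since $P_k(E)\ge1/2$, it follows that $P_M(E)\ge e^{-L/2}/4$.

On $E$, the log-likelihood ratio of $P_{M(1+t)}$ to $P_M$ is at least
$$(M+x)\log(1+t)-Mt\ge xt/2-Mt^2/2\ge3\epsilon-\epsilon.$$
Thus (7) gives $\delta\ge(e^{2\epsilon}-e^\epsilon)e^{-L/2}/4>\epsilon e^{-L}=\delta$, a contradiction. Hence $g_0<54M\omega(M)$.

*Case 2: $y<72\max(1,\sqrt M)$.* Now $M\omega(M)\ge\epsilon\min(M,\sqrt M)/72$. It suffices to show that $g_0=O(\epsilon\min(M,\sqrt M))$.

If $M\ge1/100$, set $k=\lceil M+5\sqrt M\rceil$ and $j=\lceil(k-M)/g_0\rceil$. Chebyshev's inequality gives $P_M(X\ge k)\le1/25$, while $P_{M+jg_0}(X\ge k)\ge1/2$. By (7) and (1),
$$1/2\le e^{j\epsilon}(1/25+1/10),$$
so $j\epsilon\ge5/4$. Therefore $(k-M)/g_0\ge j-1\ge1/(4\epsilon)$, and $g_0\le4\epsilon(5\sqrt M+1)$, as required.

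If $M<1/100$, suppose that $g_0\ge g=10\epsilon M$. Then
$$P_{M+g}(X\ge1)-P_M(X\ge1)=e^{-M}(1-e^{-g})\ge9\epsilon M.$$
By (7), this difference is at most $(e^\epsilon-1)M+\delta\le2.1\,\epsilon M$, a contradiction. So $g_0<10\epsilon M$. $\square$

**Lemma A.4.** *For $m>0$, the map $F=F_m$ preserves mass and has the following properties.*

*(i) $\|F(u)-F(u')\|_1\le\|u-u'\|_1$.*

*(ii) If $|u|=|u'|>0$, both images are positive, and $|\log F(u)_i-\log F(u')_i|\le\|u-u'\|_1/m$ for every $i$.*

*(iii) With distance $|i-j|$ between positions $i$ and $j$, the vector $u$ can be transported to $F(u)$ at cost at most $4mK$.*

*Proof.* Each step of the recursion preserves mass. Call a dyadic block *terminal* if the recursion stops there. The terminal blocks partition $\{1,\dots,K\}$.

(i) We first show by induction on $K$ that $u\le u'$ coordinatewise implies $F(u)\le F(u')$. This is clear for $K=1$. For $K\ge2$, write $u=(u^0,u^1)$. By symmetry it suffices to compare the left halves.

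The left half of $F(u)$ equals $F(w(u))$ for a vector $w(u)$ of mass
$$\mu(u)=\begin{cases}|u|/2,&|u|\le2m,\\ \operatorname{median}(m,\ |u^0|,\ |u|-m),&|u|>2m.\end{cases}$$
This mass is nondecreasing in $u$. If $\mu(u)>m$, then also $\mu(u')>m$, and the formula
$$w(u)=\left(1-\frac{(m-|u^1|)_+}{|u^0|}\right)u^0$$
holds for both vectors. It gives $w(u)\le w(u')$. If $\mu(u)\le m$, the left half of $F(u)$ is constant and equals $F(w)$ for every $w$ of mass $\mu(u)$. We may then take $w(u)$ to be a multiple of $w(u')$ with $w(u)\le w(u')$. In both cases the induction hypothesis applies.

The argument of Crandall and Tartar (1980) now gives (i). Comparing both images with the image of the coordinatewise maximum $u\vee u'$,
$$\|F(u)-F(u')\|_1\le2|u\vee u'|-|u|-|u'|=\|u-u'\|_1.$$

(ii) If $K=1$ or $|u|\le2m$, the images are equal and positive. Otherwise put $u_\theta=(1-\theta)u+\theta u'$ for $\theta\in[0,1]$. Every terminal block of $F(u_\theta)$ has mass at least $m$, so $F(u_\theta)_i\ge m/K$. By (i), the function $f(\theta)=\log F(u_\theta)_i$ is therefore Lipschitz.

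For each dyadic block $I\ni i$, of length $|I|$, define
$$g_I(\theta)=\log\frac{\max\{m,\ \sum_{j\in I}F(u_\theta)_j\}}{|I|}.$$
By (i), $g_I$ has Lipschitz constant at most $\|u-u'\|_1/m$. At each $\theta$, we have $f(\theta)=g_I(\theta)$ for the terminal block $I$ containing $i$. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree, and there are finitely many blocks. Hence $|f'|\le\|u-u'\|_1/m$ almost everywhere, and integration proves (ii).

(iii) A transfer between the halves of a block moves mass at most $m$. The receiving half $I$ then has mass $m$, so it is terminal, and the transfer costs at most $2m|I|$. Flattening a terminal block $I$ also costs at most $2m|I|$, because it is a singleton or has mass at most $2m$. Summing both costs over the terminal blocks gives $4mK$. $\square$

**Lemma A.5.** *Any $v,w\in V$ are joined in $G_h$ by a path of at most $d(v,w)/h+1$ edges, and all degrees are at most $\kappa^4$. There is $A=A(\kappa)$ such that $\sum_v\pi_h(x,v)d(x,v)\le Ah$ for all $x$. If $d(x,x')\le\alpha$, then*
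$$\left|\log\frac{\pi_h(x,v)}{\pi_h(x',v)}\right|\le\frac{2\alpha}h,\qquad|\pi_h(x,v)-\pi_h(x',v)|\le\frac\alpha h\big(\pi_h(x,v)+\pi_h(x',v)\big).$$
*In particular, $\|u_D-u_{D'}\|_1\le2\tau_h$ for $\alpha$-neighbors $D,D'$.*

*Proof.* By maximality, every point of $S$ is within $h$ of $V$. Cut a geodesic from $v$ to $w$ into $\lceil d(v,w)/h\rceil$ equal pieces, and replace each cut point by a nearest point of $V$. This gives the path.

A ball of radius $2^jh$ is covered by $\kappa^{j+2}$ balls of radius $h/4$, so it contains at most $\kappa^{j+2}$ points of $V$. This bounds the degrees. Since the denominator of $\pi_h$ is at least $e^{-1}$, we may take
$$A=e\Big(\kappa^2+\sum_{j\ge1}\kappa^{j+2}2^je^{-2^{j-1}}\Big).$$

Moving $x$ to $x'$ changes the numerator and the denominator of $\pi_h$ each by a factor at most $e^{\alpha/h}$, which gives the first displayed bound of the lemma. The second follows from $|p-p'|\le\frac12(p+p')|\log(p/p')|$. $\square$

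## B. Proof of Theorem 3.3

The output is a superposition of independent clusters, one for each record. The cluster of $x$ has a $\mathrm{Poisson}(1)$ number of independent points with density $\phi_h(\cdot-x)/c_h(x)$. Adding the unchanged clusters is post-processing. For (a) and (b), it therefore suffices to compare the clusters of $x$ and $x'$ with $d(x,x')\le\alpha$. Their sizes have the same law.

(a) The left side of the second inequality in (2) bounds the absolute log-ratio of the two one-point densities. For a cluster of at most $k$ points, the likelihood ratio is thus at most $e^\epsilon$. Larger clusters have probability at most $\delta$.

(b) Given size $k$, the density on the convex set $S^k$ is proportional to $\exp(-\sum_j\|y_j-x\|^2/(2h^2))$. Its negative logarithm is $h^{-2}$-strongly convex. Replacing $x$ by $x'$ changes it by an affine function with Lipschitz constant at most $\sqrt k\,\alpha/h^2$. Apply Theorem 2.2 and average over $k$.

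Put $\theta=\alpha/h$. The number $\delta_K$ is exactly the least $\delta$ for the pair of Poisson processes on $\mathbb R^2$ with intensity measures $\mathcal N(0,I)$ and $\mathcal N(\theta e_1,I)$. Indeed, given $k$ points, their log-likelihood ratio $Z$ has law $\mathcal N(k\theta^2/2,k\theta^2)$. Under (3),
$$\log\mathrm Ee^{sZ}=e^{s(s+1)\theta^2/2}-1\le e^{s^2\theta^2}-1\le L,$$
so Lemma A.1 gives $\delta_K\le\delta$.

(c) Take $x$ in the interior of $S$ and $x'=x+\alpha e_1$. Place all other records at another interior point. Restrict the output to a fixed closed disc in $S$ centered at $x$ that excludes this other point, and apply the map $y\mapsto(y-x)/h$. As $h\to0$, the two intensities converge in $L^1$ to the Gaussian intensities in (b). The laws of the processes therefore converge in total variation, so the lower limit of the least $\delta$ is at least $\delta_K$. Part (b) gives the reverse inequality. $\square$

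## C. Proof of Theorem 3.5

### C.1. Privacy and upper bound

Let $D,D'$ be $\alpha$-neighbors and $m\ge1$. Let $\lambda,\lambda'$ be $\gamma$ times their floored vectors on the walk. Lemmas A.4 and A.5 give
$$\max_i|\log(\lambda_i/\lambda'_i)|\le2\tau_h/m,\qquad\|\lambda-\lambda'\|_1\le2\gamma\tau_h.$$
Apply Lemma A.2 with $t=2\tau_h/m$ and $M=\gamma m$. Its condition $t\le\omega(M)/4$ is exactly $8\tau_h\le\Delta_P(m)$. Returning the counts to $V$ is post-processing.

For $m=0$, the hypothesis and (6) force $\tau_h=\alpha/h$. By Lemma A.5, Lemma A.2 applies directly to $\gamma u_D$ and $\gamma u_{D'}$, with $t=2\tau_h$ and $M=\gamma$.

Lemma A.5 gives $W(u_D,\nu_D)\le Ahn$. Consecutive positions of the walk are within $3h$ of each other, so Lemma A.4(iii) gives
$$W(\Lambda_D,u_D)\le12hmK\le48hmN(h).$$
This proves (a).

If $r_P=B$, any data-independent intensity has error at most $r_P$. Otherwise $h=2r_P$ is admissible, and there are two cases.

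- If $m_h>1$, take $m=64m_h$. Then $\Delta_P(m)\ge8\tau_h$ by (6), and $\mathcal M_{h,m}$ has error at most $(A+3072)h$.
- If $m_h=1$, then $\tau_h\le\Delta_P(1)<1$, so $8\tau_{8h}=\tau_h$. Thus $\mathcal M_{8h,0}$ is private and has error at most $8Ah$.

### C.2. Lower bound

We use an Assouad-type construction; see Acharya et al. (2021) for its private form. The argument treats both classes at once, with $(\Delta,r)=(\Delta_P,r_P)$ for a PPS and $(\Delta,r)=(\Delta_C,r_C)$ for a CPS.

Put $C_1=4\max(1,C_0)$ and $k=\lceil2C_1^2\rceil$. Fix $0<h<r$, so that $h<B$ and $h$ is not admissible. Let $\rho=h/(4k)$. Suppose that a private synthesizer has error at most $\rho/320$. We derive a contradiction. Letting $h\uparrow r$ then proves the lower bound with $c=1/(1280k)$.

*Step 1: two datasets that the intensity distinguishes.* Take $N(h)\ge2$ points with pairwise distances at least $h$. From each, follow a geodesic toward another of these points, and mark sites at distances $0,\rho,\dots,(2k-1)\rho$. Sites marked from different starting points are at least $h-2(2k-1)\rho=2\rho$ apart. Pairing consecutive sites gives $kN(h)$ disjoint pairs $(v_{j,0},v_{j,1})$, each at distance $\rho$.

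Let $m=\lceil n/(kN(h))\rceil$ and $J=\lfloor n/m\rfloor$. Then $J\le kN(h)$ and $Jm\ge n/2$. For $\sigma\in\{0,1\}^J$, let $D_\sigma$ have $m$ points at $v_{j,\sigma_j}$ for each $j\le J$. If points remain, then $J<kN(h)$, and we put them at a fixed site of an unused pair.

Partition $S$ into the Voronoi cells $U_v$ of all the sites. Mass that reaches $v$ from outside $U_v$ travels at least $\rho/2$. For any $\Lambda$ of mass $n$, this gives
$$W(\Lambda,\nu_{D_\sigma})\ge\frac\rho2\sum_v\big(\nu_{D_\sigma}(\{v\})-\Lambda(U_v)\big)_+=\frac\rho4\sum_v\big|\nu_{D_\sigma}(\{v\})-\Lambda(U_v)\big|.$$
Hence the average of $\mathrm E|\Lambda_{D_\sigma}(U_{v_{j,1}})-m\sigma_j|$ over $\sigma$ and $j\le J$ is at most $n/(80J)\le m/40$.

Pair each $\sigma$ with the vector obtained by flipping coordinate $j$. For some $j$ and some such pair of datasets $D^-,D^+$, the cell $U=U_{v_{j,1}}$ satisfies
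$$\mathrm E\Lambda_{D^-}(U)+\mathrm E|\Lambda_{D^+}(U)-m|\le m/20.\tag{9}$$
Moving the $m$ points along a geodesic, one at a time, gives a chain of $\alpha$-neighbors $D^-=D_0,\dots,D_T=D^+$ with
$$T=m\lceil\rho/\alpha\rceil\le2m/\tau_\rho.$$

*Step 2: a bound for every CPS.* Retain each released point in $U$ independently with probability $\min(1,1/(\gamma m))$. With $w=\min(\gamma m,1)$, the probability that some point is retained under $D_i$ is
$$p_i=\mathrm E\left[1-e^{-w\Lambda_{D_i}(U)/m}\right].$$
By (9), $p_0\le w/20$ and $p_T\ge1-e^{-w}-w/20\ge0.58w$. By (4), $\delta/\epsilon\le w/10$. Thus (1) yields $0.58\le0.15e^{T\epsilon}$, so $T\epsilon>1$.

It follows that $\tau_\rho\le2\epsilon m=4\Delta_C(m)$. It also follows that $T\ge2$, so $m=1$ implies $\alpha<\rho$. This step applies in particular to a PPS.

*Step 3: a bound for every PPS.* The numbers $b_i=\Lambda_{D_i}(U)$ are now deterministic. By (9), $\min(b_T,m)-\min(b_0,m)\ge m/2$. Hence for some $i$,
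$$\min(b_{i+1},m)-\min(b_i,m)\ge\frac m{2T}\ge\frac{\tau_\rho}4.$$
For this $i$ we have $b_i<m$ and $b_{i+1}-b_i\ge\tau_\rho/4$. The released counts in $U$ have the $(\epsilon,\delta)$-close laws $\mathrm{Poisson}(\gamma b_i)$ and $\mathrm{Poisson}(\gamma b_{i+1})$. Lemma A.3 with $M=\gamma m$ gives $\tau_\rho\le4C_0\Delta_P(m)$.

*Step 4: the contradiction.* For either class, we have shown that $\tau_\rho\le C_1\Delta(m)$. If $m\ge2$, then $m\le2m_h/k$, and (6) gives
$$\Delta(m_h)\ge\sqrt{k/2}\,\Delta(m)\ge\tau_\rho\ge\tau_h.$$
If $m=1$, then $\alpha<\rho$, and
$$\tau_h=\frac{\tau_\rho}{4k}\le\frac{C_1\Delta(1)}{4k}\le\Delta(m_h).$$
In both cases $h$ is admissible, a contradiction. $\square$

## D. Proof of Theorem 3.7

The lower bound was proved in Appendix C.2. For the upper bounds we may assume $r_C<B$. The value $h=\max(2r_C,\alpha)$ is admissible, so $\alpha/h\le\epsilon m_h/2$.

If $m_h=1$, replace each $x_i$ by an independent draw from $\pi_h(x_i,\cdot)$, in the manner of Andrés et al. (2013), and let $\Lambda_D$ be the resulting counting measure. Since $2\alpha/h\le\epsilon$, Lemma A.5 shows that this is $(\epsilon,0)$-DP and has error at most $Ah$.

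If $m_h>1$, use the flow synthesizer. Suppose that $x$ moves to $x'$, and choose $v_0\in V$ within $h$ of $x$. Then $v_0$ is within $2h$ of $x'$. For each $v$, route the signed amount $\pi_h(x',v)-\pi_h(x,v)$ from $v_0$ to $v$ along the path of Lemma A.5. These amounts sum to zero, so the resulting flow $f$ satisfies $u_{D'}=u_D+\partial f$. Moreover,
$$\|f\|_1\le\frac\alpha h\sum_v\big(\pi_h(x,v)+\pi_h(x',v)\big)\left(\frac{d(v,v_0)}h+1\right)\le(2A+5)\frac\alpha h=\epsilon\beta.$$
The densities of $\xi$ and $\xi+f$ therefore differ by a factor at most $e^\epsilon$. Since $u_{D'}+\partial\xi=u_D+\partial(\xi+f)$, the synthesizer is $(\epsilon,0)$-DP.

The vector $u_D$ is feasible in the projection that defines $\Lambda_D$. Hence $W(\Lambda_D,u_D)\le2\|\partial\xi\|_W\le6h\|\xi\|_1$. There are at most $\kappa^4N(h)$ edges, so the error is at most
$$Ah+6h\kappa^4N(h)\beta/n\le\big(A+3\kappa^4(2A+5)\big)h.$$

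Finally, let $S=[0,1]^q$ with $q\ge2$. Only the case $\alpha>2r_C$ remains. Then $h=2r_C$ is admissible and $\tau_h=1$, so $N(h)\le\epsilon n/2$. This gives $(\epsilon n)^{-1/q}\le C_qh$. Taking the output of Theorem 2.3, rescaled to mass $n$, as $\Lambda_D$ completes the proof. $\square$

## E. Proof of Corollary 3.8

Since $\tau_h$ is nonincreasing and $\Delta$ is increasing, the constants in $N(h)\asymp h^{-q}$ can be absorbed by rescaling $h$. We may therefore put $N(h)=h^{-q}$ in (5). As $\Delta(1)<1$, a value $h$ is admissible exactly when at least one of the following holds:
$$\alpha/h\le\Delta(1),\qquad1\le\Delta(nh^q),\qquad\alpha/h\le\Delta(nh^q).$$
For $\Delta_C$, the three thresholds have orders $a$, $(\epsilon n)^{-1/q}$ and $(a/n)^{1/(q+1)}$.

For $\Delta_P$, the first threshold is $aL/\log(1+\sqrt L)\asymp aL/\log L$. We have $\Delta_P(m)\le\epsilon\sqrt{m/L}$ for all $m$, and $\Delta_P(m)\ge(\log2)\,\epsilon\sqrt{m/L}$ for $m\ge L$. So the second threshold has order $(L/(\epsilon^2n))^{1/q}$.

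For the third, put $h=(L/n)^{1/q}w$ and $\zeta=a(n/L)^{1/q}$. The condition becomes
$$w^{q+1}\log(1+w^{-q/2})\ge\zeta.$$
The left side is increasing in $w$. It has order $w^{(q+2)/2}$ for $w\ge1$ and order $w^{q+1}\log(e/w)$ for $w\le1$. The threshold for $w$ thus has order $\zeta^{2/(q+2)}$ if $\zeta\ge1$, and order $(\zeta/\log(e/\zeta))^{1/(q+1)}$ if $\zeta<1$. Substituting back gives $h_*$, and Theorem 3.5 finishes the proof. $\square$
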